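# Reusing the Seed Stabilizes Pretrained Embeddings: Sensitivity to the Data Grows Only Linearly in Training Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedding table pretrained twice on almost the same data can come back with unrelated coordinates. We ask whether starting both runs from the same random initialization is enough to prevent this. The usual stability argument allows the runs to separate exponentially fast, and for some seeds they do. We prove that on average they do not. For gradient flow on the quadratic contrastive loss, the expected distance between the two tables after time $t$ is at most $t$ times the change in the data, up to one logarithm of the model size and initialization scale. The bound needs no eigengap, no rank or width condition, and no alignment step. For inner products we obtain the optimal rate $t$ with an absolute constant. Coordinates are strictly less stable: for wide models, their optimal dimension-free rate is $t^{3/2}$.

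## 1 Introduction

Industrial systems pretrain item embeddings in one place and consume them in many others. Anonymous (n.d.) describe a pipeline whose embeddings are refreshed daily, while downstream models may be refreshed only every week or two. The pretraining data barely change overnight, yet the coordinates vary widely between runs. The authors trace this to the initialization and the order of the data, and argue that inner products are the stable part of a representation. They then apply random Fourier features, logging the seed of that step so that it can be reused.

This suggests reusing a seed one stage earlier, in the pretraining itself. With identical data, full-batch training would then return identical tables. A refresh never has identical data, however, and training passes near saddle points that amplify small differences. ***If today's pretraining reuses yesterday's initialization, how far can a small change in the data move the embedding?***

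We answer this question for the linear contrastive model with Gaussian initialization considered in that work, using the quadratic loss and gradient flow. With $\varepsilon$ the change in the data and $t$ the training time, our contributions are as follows.

- Sensitivity can be exponential in $t$ for individual seeds, and in every moment higher than the first (Proposition 1).
- In expectation, inner products move by $O(t\varepsilon)$, for every target, width and initialization scale. This rate is optimal (Proposition 2).
- The unaligned coordinates move by $O(t\varepsilon)$ times a single logarithm. This is our main result (Proposition 3).
- A growing factor is unavoidable. For wide models the optimal dimension-free rate for coordinates is $t^{3/2}\varepsilon$ (Proposition 4).
- At convergence, only the spectral gap at the cutoff matters, however close the learnt eigenvalues are to one another (Proposition 5).

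## 2 Related Work

Successive embedding tables are often made compatible by Procrustes alignment to a stored version (Zielnicki & Hsiao, 2025; Maystre et al., 2025). Reusing the initialization has been examined empirically. Wang (2026) reports better cross-day agreement in pipelines that give each item the same initial vector every day. Kwok et al. (2025) find that tiny perturbations separate identically initialized deep networks, although the distance does not grow exponentially. Neither study gives a bound.

The closest general tool is the stability analysis of Hardt et al. (2016), which also couples two runs through their randomness. For nonconvex losses its bounds are exponential in the total step length. Chen et al. (2019) control such coupled runs from a random start, using the Gaussian design of phase retrieval. For matrix factorization, Stöger & Soltanolkotabi (2021) analyze small random initialization, and Wang & Chou (2026) analyze perturbed targets. Their guarantees concern the product of the factors and depend on the spectrum of the target. The classical closed forms (Yan et al., 1994; Fukumizu, 1998) and the analysis of word2vec-like models by Karkada et al. (2025) also describe the table up to rotation. To our knowledge, no earlier result bounds the sensitivity of the table itself polynomially in $t$ for arbitrary targets.

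We borrow several proof ideas. The moving frame in Appendix A is the adiabatic transport of Kato (1950), and Lemma A.6 is a positive-commutator estimate in the style of Kato (1968). Testing an inverse against one random direction comes from Sankar et al. (2006). Inverting the top block of a Gaussian matrix is standard in randomized linear algebra (Halko et al., 2011). Our $t^{3/2}$ example was suggested by the orthogonality catastrophe of Anderson (1967).

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda_+=\max(\lambda,0)$. Scalar functions act on symmetric matrices through their eigenvalues. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

There are $n$ items, whose embeddings are the rows of $H\in\mathbb R^{n\times d}$. The data enter through a symmetric *target* $K\in\mathbb R^{n\times n}$. Pretraining is gradient flow on $\frac14\|HH^\top-K\|_F^2$:

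$$\partial_tH_t=(K-H_tH_t^\top)H_t,\qquad H_0=\sigma G. \tag{1}$$

The *seed* $G$ has independent $N(0,1)$ entries. The scale $\sigma>0$ is arbitrary, and Anonymous (n.d.) use $\sigma^2=1/d$. We assume $K\preceq I$, which can be arranged by rescaling $H$ and time.

With suitable pair weights, this loss is the quartic approximation of tied-weight word2vec (Karkada et al., 2025). Since $K$ may be indefinite, (1) also covers weight decay, which subtracts a multiple of $I$ from $K$. It covers the two-table loss $\|W\Theta^\top-M\|_F^2+\frac14\|W^\top W-\Theta^\top\Theta\|_F^2$ as well, by stacking $W$ and $\Theta$ and taking $K=2\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$.

A *refresh* replaces $K$ by another target $\tilde K\preceq I$ and solves (1) **with the same $G$**, giving $\tilde H_t$. Both targets are fixed independently of $G$, and expectations are over $G$. Throughout,

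$$\varepsilon:=\|K-\tilde K\|_F,\qquad L:=1+\log\big(nd(1+1/\sigma)\big).$$

For comparison, $\mathbb EH_t=0$ by symmetry. Two independent seeds therefore give tables at mean squared distance $2\,\mathbb E\|H_t\|_F^2$, even when $\varepsilon=0$.

## 4 Main Analysis

### 4.1 The Limit of Worst-Case Stability Analysis

Grönwall's inequality gives $\|H_t-\tilde H_t\|_F\le Ce^t\varepsilon$ for every seed. Exponential growth does occur, because a small change of the target can move the boundary between two basins across the initial point.

**Proposition 1.** *Let $n=2$, $d=1$ and $\sigma=1$. For every large $t$ there are targets with $\varepsilon\asymp\sqrt t\,e^{-t}$ such that*

$$\Pr\big(\|H_t-\tilde H_t\|_F\ge1/10\big)\ge c\,\varepsilon .$$

*Consequently, for every $p>1$, the ratio $(\mathbb E\|H_t-\tilde H_t\|_F^p)^{1/p}/\varepsilon$ can be exponentially large in $t$.*

The proof is in Appendix B.

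**Takeaway.** No general polynomial bound holds for all seeds, or even in mean square. The first moment is the highest one for which such a bound is possible.

### 4.2 Stability of Inner Products

The flow (1) can be written as the motion of an orthonormal frame $U_t$ of a $d$-dimensional subspace of $\mathbb R^{d+n}$. For a given target, the subspace determines the inner products and the frame determines the coordinates.

The subspace is very sensitive only where a certain determinant is nearly degenerate. Along the relevant Gaussian coordinates, that sensitivity has the shape of a Poisson kernel. Its peak can be exponentially high, but its integral is bounded. This leads to a bound that involves nothing but $t$ and $\varepsilon$.

**Proposition 2.** *For all $n,d,\sigma$, all targets and all $t\ge1$,*

$$\mathbb E\|H_tH_t^\top-\tilde H_t\tilde H_t^\top\|_F\le Ct\varepsilon,\qquad \mathbb E\min_{O^\top O=I}\|H_t-\tilde H_tO\|_F\le Ct\varepsilon .$$

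*In both bounds the order $t$ is attained, already for $n=2$ and $d=1$.*

The proof is in Appendix C.

**Takeaway.** With a reused seed, inner products are stable at every finite width. This includes targets with $\lambda_d=\lambda_{d+1}>0$, for which even the optimal Gram matrix is not unique.

### 4.3 Stability of Coordinates

A downstream model that is not retrained also needs the two tables to have the same orientation. Their relative rotation accumulates during training, at a rate bounded by the sensitivity of the subspace times its speed. At time $s$ the sensitivity is of order $s\varepsilon$. The speed is only of order $L/s$, because eigendirections whose eigenvalues differ by more than that have already stopped competing. We show that the product remains of order $L\varepsilon$ in expectation, although the two factors are dependent and the first is heavy-tailed.

**Proposition 3.** *For all $n,d,\sigma$, all targets and all $t\ge1$,*

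$$\mathbb E\|H_t-\tilde H_t\|_F\le C\,t\,\min\{L,t\}\,\varepsilon .$$

By Proposition 2, linear growth in $t$ is optimal. One might hope to remove $L$ as well, so that coordinates are as stable as inner products. This fails even for wide models, where we can determine the exact exponent.

**Proposition 4.** *If $d\ge n+2$, then for all $\sigma$, all targets and all $t\ge1$,*

$$\big(\mathbb E\|H_t-\tilde H_t\|_F^2\big)^{1/2}\le Ct^{3/2}\varepsilon .$$

*Conversely, for large $t$, let $d=\lceil e^{10t}\rceil$, $n=d-2$ and $\sigma^2=1/d$. There are distinct diagonal targets, with eigenvalues in $[1/4,1]$ and differing in one entry, such that*

$$\mathbb E\|H_t-\tilde H_t\|_F\ge c\,t^{3/2}\varepsilon\asymp t\sqrt L\,\varepsilon .$$

In this example, one feature stays partly learnt for the whole run. Changing its strength by order $1/t$ disturbs the other features at each of about $t$ stages, and these disturbances add in squares. Both propositions are proved in Appendix D.

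**Takeaway.** Reusing the seed achieves the worst-case guarantee of explicit alignment up to a factor $L$, without access to the previous table. A factor $\sqrt L$ can really be lost.

## 5 Refreshing a Converged Representation

The bounds above weaken as $t\to\infty$. Some condition is needed in that limit, since the best rank-$d$ approximation of $K$ is discontinuous in $K$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K$, and set $\lambda_{n+1}=0$. Let $r$ be the smaller of $d$ and the number of positive eigenvalues. We say that $K$ has *cutoff gap* $\gamma>0$ if $r\ge1$ and $\lambda_r-(\lambda_{r+1})_+\ge\gamma$. This gap governs the learnt subspace (Davis & Kahan, 1970). It turns out to govern the coordinates too.

**Proposition 5.** *Suppose both targets have cutoff gap $\gamma$, and $0<\varepsilon\le\gamma/2$. Then both runs converge almost surely, and*

$$\mathbb E\|H_\infty-\tilde H_\infty\|_F\le C\,\frac{\varepsilon}{\gamma}\,L\Big(L+\log\frac1\varepsilon\Big).$$

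The proof is in Appendix E.

**Takeaway.** Our upper bounds on coordinates transfer to any fixed Lipschitz downstream model. They also transfer to the random Fourier features $\phi_m$ of Anonymous (n.d.). With shared standard Gaussian frequencies, averaging over the frequencies gives

$$\mathbb E\|\phi_m(h)-\phi_m(\tilde h)\|^2=2-2e^{-\|h-\tilde h\|^2/2}\le\|h-\tilde h\|^2 .$$

Logging both seeds therefore makes the featurized coordinates stable across refreshes.

## 6 Discussion

In this model, exponential sensitivity to the data is confined to a set of seeds small enough that the average sensitivity is linear in time.

**Scope and limitation.** Our results are theoretical, and they concern full-batch gradient flow on the quadratic loss. The proofs use its exact solvability. They do not cover the logistic loss, finite learning rates or minibatch order. The guarantees average over the seed, so they do not apply to data chosen with knowledge of it.

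**A future direction.** The optimal factor in Proposition 3 lies between $\sqrt L$ and $L$, and we have not closed this gap. We also do not know whether the factor $\log(1/\varepsilon)$ in Proposition 5 is needed.

## References

P. W. Anderson. Infrared catastrophe in Fermi gases with local scattering potentials. *Physical Review Letters*, 18, 1967.

Anonymous. Some practical concerns and solutions for using pretrained representation in industrial systems. Manuscript under double-blind review, n.d.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

Y. Chen, Y. Chi, J. Fan, and C. Ma. Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval. *Mathematical Programming*, 176, 2019.

C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7, 1970.

K. Fukumizu. Effect of batch learning in multilayer neural networks. In *ICONIP*, 1998.

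N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53, 2011.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. In *ICML*, 2016.

D. Karkada, J. B. Simon, Y. Bahri, and M. R. DeWeese. Closed-form training dynamics reveal learned features and linear structure in Word2Vec-like models. In *NeurIPS*, 2025.

T. Kato. On the adiabatic theorem of quantum mechanics. *Journal of the Physical Society of Japan*, 5, 1950.

T. Kato. Smooth operators and commutators. *Studia Mathematica*, 31, 1968.

D. Kwok, G. S. Altıntaş, C. Raffel, and D. Rolnick. The butterfly effect: Neural network training trajectories are highly sensitive to initial conditions. In *ICML*, 2025.

R. Latała and K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica*, 109, 1994.

L. Maystre et al. When embedding models meet: Procrustes bounds and applications. arXiv:2510.13406, 2025.

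A. Sankar, D. A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications*, 28, 2006.

D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. In *NeurIPS*, 2021.

J. Wang and H.-H. Chou. Stability of low-rank implicit regularization in perturbed deep matrix factorization. arXiv:2605.28613, 2026.

Y. Wang. Cross-day compatibility of daily item embeddings: An empirical study of alignment, scale management, and CTR adaptation. arXiv:2610.36408, 2026.

W.-Y. Yan, U. Helmke, and J. B. Moore. Global analysis of Oja's flow for neural networks. *IEEE Transactions on Neural Networks*, 5, 1994.

K. Zielnicki and K.-J. Hsiao. Orthogonal low rank embedding stabilization. In *RecSys*, 2025.

## A Technical Background

We use two standard results.

- **Daleckii–Krein formula** (Bhatia, 1997, Chapter V). For smooth $f$, in an eigenbasis of $K$, the derivative of $f(K)$ in the direction $\Delta$ has entries $\Delta_{ab}\,(f(\lambda_a)-f(\lambda_b))/(\lambda_a-\lambda_b)$. The quotient is $f'(\lambda_a)$ when $\lambda_a=\lambda_b$.
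- **Khintchine–Kahane inequality** (Latała & Oleszkiewicz, 1994). For Euclidean vectors $v_a$ and independent uniform signs $s_a$, we have $(\sum_a\|v_a\|^2)^{1/2}\le\sqrt2\,\mathbb E\|\sum_as_av_a\|$.

### A.1 The flow as a moving frame

For $t>0$ define

$$w_t(\lambda)^2=2\sigma^2\int_0^te^{2s\lambda}\,ds,\qquad D_t(\lambda)=\partial_t\log w_t(\lambda)=\frac{\lambda}{1-e^{-2t\lambda}},\qquad \beta_t=\sqrt{D_t}=\frac{\sigma e^{t\lambda}}{w_t}.$$

The derivative $\partial_\lambda\log w_t$ is the mean of the density proportional to $e^{2s\lambda}$ on $[0,t]$. Together with $x_+\le x/(1-e^{-x})\le x_++1$, this gives

$$0\le\partial_\lambda\log w_t\le t,\qquad \partial_\lambda\log w_t\ge\frac t2\ \text{ if }\lambda\ge0,\qquad \lambda_+\le D_t\le\lambda_++\frac1{2t}. \tag{A.1}$$

Write $w,D,\beta$ for these functions of $K$, and set $S=I+G^\top w^2G$. Let $Y$ solve $\partial_tY=-\frac12S^{-1}(\partial_tS)Y$ with $Y_0=I$. Define

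$$X=wGY,\qquad U=\begin{pmatrix}Y\\X\end{pmatrix},\qquad \Pi=UU^\top,\qquad \hat D=\begin{pmatrix}0&0\\0&D\end{pmatrix}.$$

We call the last $n$ coordinates of $\mathbb R^{d+n}$ the item coordinates.

**Lemma A.1.** *The columns of $U$ are an orthonormal basis of $\{(y,wGy):y\in\mathbb R^d\}$. Moreover, $H_t=\beta X$ and $\partial_tU=(I-\Pi)\hat DU$. In particular, $\|\partial_tU\|\le1+1/(2t)$.*

*Proof.* The derivative of $Y^\top SY$ vanishes, so $U^\top U=I$ and $YY^\top=S^{-1}$. Since $\partial_tS=2G^\top wDwG$, we get $\partial_tY=-YX^\top DX$. Hence $\beta X=\sigma e^{tK}GY$ solves (1), and $\partial_tU=\hat DU-UU^\top\hat DU$. □

### A.2 Differentiating in the target

Put $\Delta=\tilde K-K$ and $K_\theta=K+\theta\Delta\preceq I$ for $\theta\in[0,1]$. A dot denotes $\partial_\theta$. We bound expected derivatives at each fixed $\theta$ and then integrate over $\theta$. Decompose

$$\dot U=V+U\Omega,\qquad V=(I-\Pi)\dot U,\qquad \Omega=U^\top\dot U=-\Omega^\top .$$

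**Lemma A.2.** *We have $V=(I-\Pi)\binom{0}{\dot wGY}$ and*

$$\Omega_t=\int_0^t\big[(\partial_sU)^\top V_s-V_s^\top\partial_sU\big]\,ds. \tag{A.2}$$

*For $t\ge1$ we have $\|H_t\|\le2$, and $\dot H=N+H\Omega$ with $\|N\|_F\le2t\varepsilon+2\|V\|_F$.*

*Proof.* The columns of $\binom{\dot Y}{wG\dot Y}$ lie in the range of $\Pi$, which gives the formula for $V$. Differentiating $U^\top\partial_tU=0$ in $\theta$ gives $\partial_t\Omega=(\partial_tU)^\top\dot U-\dot U^\top\partial_tU$. The same identity lets us replace $\dot U$ by $V$ here. Also $\Omega=Y^\top S\dot Y+Y^\top G^\top w\dot wGY\to0$ as $t\to0$. This proves (A.2).

For $t\ge1$ and $\lambda\le1$, (A.1) gives $\beta_t\le2$ and $0\le\partial_\lambda\log\beta_t\le t$. Thus $\|\dot\beta\|_F\le2t\varepsilon$. Take $N=\dot\beta X+\beta V_{\rm item}$, where $V_{\rm item}$ consists of the item rows of $V$. □

At each fixed $\theta$ we work in an eigenbasis of $K_\theta$, with $\lambda_1\ge\dots\ge\lambda_n$ and $w_a=w_t(\lambda_a)$. In this basis $G$ is still standard Gaussian, and we denote its rows by $g_a^\top$.

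## B Proof of the Result in Section 4.1

For the Grönwall bound, convexity of $H\mapsto\|HH^\top\|_F^2$ gives $\partial_t\|H-\tilde H\|_F\le\|H-\tilde H\|_F+\varepsilon\|\tilde H\|$. Lemma A.1 gives $\|\tilde H_t\|^2\le1+1/(2t)$, and the bound follows by integration.

*Proof of Proposition 1.* Let $\alpha=\sqrt t\,e^{-t}$, $u=(\cos\alpha,\sin\alpha)$ and $\tilde u=(\cos\alpha,-\sin\alpha)$. Take $K=uu^\top$ and $\tilde K=\tilde u\tilde u^\top$, so that $\varepsilon\asymp\alpha$. Let $x$ and $y$ be the coordinates of $G$ along $u$ and its normal. Since $d=1$, we have $Y=S^{-1/2}$ and

$$\langle u,H_t\rangle=\frac{e^tx}{\sqrt{1+(e^{2t}-1)x^2+2ty^2}}.$$

The event $\{|g_1|\le\alpha/2,\ 1\le g_2\le2\}$ has probability at least $c\alpha$. On it, $x\ge\alpha/3$ and $y^2\le5$, so $\langle u,H_t\rangle\ge1/10$. Symmetrically, $\langle\tilde u,\tilde H_t\rangle\le-1/10$. Therefore $\langle u,H_t-\tilde H_t\rangle\ge1/5-4\alpha\ge1/10$ for large $t$. The $p$-th moment ratio is then at least $c\,\varepsilon^{1/p-1}$. □

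## C Proof of the Result in Section 4.2

Define

$$R=S^{-1},\qquad \tau=\operatorname{tr}R,\qquad T=GRG^\top,\qquad Q=w(I-XX^\top)w .$$

Then $z^\top Qz=\|(I-\Pi)\binom0{wz}\|^2$ and $wTw=XX^\top\preceq I$. For $a<b$ put

$$\ell_{ab}=\log(w_a/w_b)\ge0,\qquad J_{ab}=Q_{aa}T_{bb}\le e^{2\ell_{ab}}.$$

Write $\dot w=Z^0w+wZ$, with $Z^0$ lower triangular and $Z$ strictly upper triangular. By (A.1), $\ell_{ab}\le t(\lambda_a-\lambda_b)$. The Daleckii–Krein formula and $(1-e^{-\ell})/\ell\le2/(1+\ell)$ then give

$$\|Z^0\|_F\le2t\varepsilon,\qquad |Z_{ab}|\le\frac{2t|\Delta_{ab}|}{1+\ell_{ab}}. \tag{A.3}$$

By Lemma A.2, $\|V\|_F\le\|Z^0\|_F+\operatorname{tr}(QZTZ^\top)^{1/2}$.

Now multiply the rows of $G$ by independent uniform signs $s_a$. This preserves the law of $G$ and multiplies the term $Q_{a'a}Z_{ab}T_{bb'}Z_{a'b'}$ of the trace by $s_as_bs_{a'}s_{b'}$. Since $a<b$ and $a'<b'$, only the terms with $(a,b)=(a',b')$ survive averaging over the signs. By Jensen's inequality, for any $\psi(G)\ge0$ that is invariant under these sign changes,

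$$\mathbb E\big[\psi\|V\|_F\big]\le2t\varepsilon\,\mathbb E\psi+\mathbb E\Big[\psi\Big(\sum_{a<b}Z_{ab}^2J_{ab}\Big)^{1/2}\Big]. \tag{A.4}$$

The same averaging gives

$$\mathbb E\|V\|_F^2\le8t^2\varepsilon^2+2\sum_{a<b}Z_{ab}^2\,\mathbb EJ_{ab}. \tag{A.5}$$

**Lemma A.3.** *For every fixed unit vector $z$,*

$$\mathbb E\big[\sqrt{\tau\,z^\top Qz}\ \big|\ (I-zz^\top)G\big]\le5 .$$

*If $d\ge n+2$, then also $\mathbb E[\tau Q_{aa}\mid g_b,\ b\ne a]\le3$.*

*Proof.* We first record an elementary bound. Let $x_j$ be independent Gaussians of variance one and arbitrary means, and let $p_j\in[0,1/3]$ sum to one. Then

$$\mathbb E\Big(\sum_jp_jx_j^2\Big)^{-1}\le\int_0^\infty\prod_j(1+2up_j)^{-1/2}du\le\int_0^\infty(1+2u/3)^{-3/2}du=3. \tag{A.6}$$

Fix $(I-zz^\top)G$, and regard $f=\det S$ as a function of $g=G^\top z\sim N(0,I_d)$. Decompose $\binom0{wz}=\binom{v}{wGv}+v^\perp$ with $\Pi v^\perp=0$, so that $\|v^\perp\|^2=z^\top Qz$. Replacing $g$ by $g+xy$, for a scalar $x$, turns $S$ into

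$$(I+xvy^\top)^\top S(I+xvy^\top)+x^2\|v^\perp\|^2yy^\top .$$

The matrix determinant lemma gives

$$f(g+xy)=f(g)\big[(1+x\,v^\top y)^2+x^2(z^\top Qz)(y^\top Ry)\big].$$

Take square roots, differentiate twice at $x=0$, and sum over an orthonormal basis of vectors $y$. This yields

$$\tau\,z^\top Qz=\frac{\sum_j\partial_j^2\sqrt f}{\sqrt f}.$$

The expansion of $f$ also shows that it is a convex quadratic, and $f\ge1$. After a translation and a rotation, $f=f_0(1+\sum_j\kappa_jx_j^2)$, where $\kappa_1\ge\kappa_2\ge\dots\ge0$ and the $x_j$ are independent Gaussians of variance one. With $B_j=1+\sum_{i\ne j}\kappa_ix_i^2$, we obtain

$$\tau\,z^\top Qz=\sum_j\frac{\kappa_jB_j}{(B_j+\kappa_jx_j^2)^2}. \tag{A.7}$$

The square root of the $j$-th term has Lebesgue integral at most $\pi$ in $x_j$. Its expectation is therefore at most $\sqrt{\pi/2}$. We use this for $j=1,2$.

The remaining terms sum to at most $\sum_{j\ge3}\kappa_j/\sum_i\kappa_ix_i^2$. Lower $\kappa_1$ and $\kappa_2$ to $\kappa_3$ in the denominator. Then (A.6) bounds the mean by $3$. The first claim follows because $2\sqrt{\pi/2}+\sqrt3<5$.

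For the second claim take $z=e_a$. The $\kappa_j$ are now the eigenvalues of $w_a^2(I+\sum_{b\ne a}w_b^2g_bg_b^\top)^{-1}$. The largest has multiplicity at least $d-n+1\ge3$, so (A.6) applies to the whole sum (A.7). □

**Lemma A.4.** *Let $k_{ab}=1+\min\{\ell_{ab},\log n\}$. For all deterministic $p_{ab}\ge0$,*

$$\mathbb E\Big(\sum_{a<b}p_{ab}J_{ab}\Big)^{1/2}\le C\Big(\sum_{a<b}p_{ab}k_{ab}\Big)^{1/2}.$$

*If $d\ge n+2$, then $\mathbb EJ_{ab}\le18$.*

*Proof.* Given $q_a\ge0$, apply Lemma A.3 in the direction of $\sum_as_a\sqrt{q_a}\,e_a$ and average over the signs. The Khintchine–Kahane inequality gives

$$\mathbb E\Big(\tau\sum_aq_aQ_{aa}\Big)^{1/2}\le5\sqrt2\Big(\sum_aq_a\Big)^{1/2}. \tag{A.8}$$

Next we compare $T_{bb}=g_b^\top Rg_b$ with $\tau$. Let $R^-$ be $R$ computed without rows $a$ and $b$. Let $r_1\ge r_2\ge\dots$ be its eigenvalues, and let $x_j$ be the coordinates of $g_b$ in its eigenbasis. The matrix $R^--R$ is positive semidefinite of rank at most two, so interlacing gives $\tau\ge\sum_{j\ge3}r_j$. Split $g_b$ into its first two coordinates and the rest. Using $R\preceq\tau I$ on the first part and $R\preceq R^-$ on the second, we get

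$$T_{bb}\le\tau\eta_{ab},\qquad \eta_{ab}:=2x_1^2+2x_2^2+2\,\frac{\sum_{j\ge3}r_jx_j^2}{\sum_{j\ge3}r_j}.$$

Terms that do not exist when $d\le2$ are omitted. The variable $\eta_{ab}$ does not involve $g_a$. It satisfies $\mathbb E\eta_{ab}\le6$ and, by convexity, $\mathbb Ee^{\eta_{ab}/24}\le\sqrt2$. Since $J_{ab}\le\tau Q_{aa}\eta_{ab}$, the claim for $d\ge n+2$ follows from Lemma A.3.

In general, let $\mathcal B_{ab}=\{\eta_{ab}>96k_{ab}\}$, which has probability at most $\sqrt2e^{-4k_{ab}}$. We split the sum into three parts and use subadditivity of the square root.

1. Outside $\mathcal B_{ab}$ we have $J_{ab}\le96k_{ab}\tau Q_{aa}$. These terms are handled by (A.8).
2. If $\ell_{ab}\le\log n$, then $\mathbb E[J_{ab}1_{\mathcal B_{ab}}]\le e^{2\ell_{ab}}\Pr(\mathcal B_{ab})\le1$. These terms are handled by Jensen's inequality.
3. If $\ell_{ab}>\log n$, condition on all rows except $g_a$. Lemma A.3 and Cauchy–Schwarz give $\mathbb E[\sqrt{J_{ab}}1_{\mathcal B_{ab}}]\le5\,\mathbb E[\sqrt{\eta_{ab}}1_{\mathcal B_{ab}}]\le Cn^{-2}$. These terms contribute at most $Cn^{-2}\sum\sqrt{p_{ab}}\le C(\sum p_{ab})^{1/2}$. □

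*Proof of Proposition 2.* Combine (A.3), (A.4) with $\psi=1$, and Lemma A.4. Since $k_{ab}\le1+\ell_{ab}$,

$$\mathbb E\|V_t\|_F\le Ct\varepsilon\qquad\text{for all }t>0. \tag{A.9}$$

Hence $\mathbb E\|N\|_F\le Ct\varepsilon$ for $t\ge1$. Because $\Omega$ is skew, $\partial_\theta(HH^\top)=NH^\top+HN^\top$. If $O_\theta$ solves $\dot O=-\Omega O$ with $O_0=I$, then $O_\theta$ is orthogonal and $\partial_\theta(HO)=NO$. Integrating over $\theta$ proves both upper bounds.

For sharpness take $d=1$, $K=\operatorname{diag}(1,1-1/t)$ and $\tilde K=\operatorname{diag}(1-1/t,1)$, so that $t\varepsilon=\sqrt2$. Here $H_t=\sigma e^{tK}GS^{-1/2}$. As $t\to\infty$, the two tables tend to the unit vectors along $(g_1,g_2/e)$ and $(g_1/e,g_2)$. These almost surely span different lines. By Fatou's lemma, both expected distances stay bounded away from zero. □

## D Proofs of the Results in Section 4.3

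Let $G_1$ consist of the first $\min(n,d)$ rows of $G$. Almost surely it has full row rank. With $G_1^+$ its pseudoinverse, define

$$\zeta_0=1+(1+\|G\|)\|G_1^+\|,\qquad \zeta=(1+1/\sigma)\zeta_0,\qquad w_*=\max\{1,w_{d+1}\},$$

where $w_*=1$ if $n\le d$. The variable $\zeta$ does not depend on $t$ and is invariant under row sign changes.

**Lemma A.5.** *For $t\ge1$ we have $\|Q\|^{1/2}\le\zeta_0w_*$ and $t\|\partial_tU\|\le5+4\log\zeta$. For all $x\ge0$,*

$$\Pr(\log\zeta>CL+2x)\le e^{-x}.$$

*Proof.* Given a unit vector $z$, let $z_1$ be its first $\min(n,d)$ entries and put $y=G_1^+z_1$. The vector $\binom0{wz}-\binom y{wGy}$ vanishes on those item coordinates, so its norm is at most $w_*(1+(1+\|G\|)\|y\|)$. This proves the bound on $Q$.

For $u\ge0$, let $P_u$ project onto the item coordinates with $t\lambda_a>u$, and put $\omega(u)=w_t(u/t)\ge\sigma$. By (A.1), $\|t\hat D-\int_0^\infty P_u\,du\|\le1/2$. We bound $\|(I-\Pi)P_uU\|$ in two ways.

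First, the coordinates kept by $P_u$ have weight at least $\omega(u)$, so

$$\|(I-\Pi)P_u\|\le\zeta_0w_*/\omega(u).$$

Second, $(I-\Pi)P_uU=-(I-\Pi)(I-P_u)U$, and

$$\|(I-P_u)U\|\le\zeta_0\max\{1,\omega(u)\}/w_*\le\zeta\,\omega(u)/w_* .$$

The first inequality here is trivial if $w_*=1$. If $w_*>1$, then $G_1$ is square and $\|X\|\le1$ gives $\|Y\|\le\|G_1^{-1}\|/w_*$. The inequality then follows from $\|(I-P_u)U\|\le(1+\omega(u)\|G\|)\|Y\|$.

Substitute $v=\log(\omega(u)/w_*)$, for which $dv/du\ge1/2$ by (A.1). We obtain

$$t\|\partial_tU\|\le\frac12+2\int_{\mathbb R}\min\{1,\zeta e^{-|v|}\}\,dv\le5+4\log\zeta .$$

Finally, $\|G_1^+\|_F^2$ is the sum of the inverse squared distances from each row of $G_1$ to the span of the others. Each distance stochastically dominates $|N(0,1)|$, so $\Pr(\|G_1^+\|>y)\le d^{3/2}/y$. Markov's inequality gives $\Pr(1+\|G\|>y)\le2\sqrt{nd}/y$. Taking $y=3(nd)^{3/2}e^x$ proves the tail bound. □

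*Proof of Proposition 3.* Let $t\ge1$ and $\chi=5+4\log\zeta$. By Lemma A.5, for each pair $a<b$ we can write

$$\chi\le C(L+\ell_{ab})+\chi_{ab},\qquad \chi_{ab}\ge0,\qquad \mathbb E\chi_{ab}^2\le Ce^{-2\ell_{ab}}.$$

In particular, $\mathbb E[\chi_{ab}^2J_{ab}]\le C$. Apply (A.4) with $\psi=\chi$ and move $\chi$ inside the square root. Use Lemma A.4 for the deterministic parts $C(L+\ell_{ab})$, and Jensen's inequality for the parts $\chi_{ab}$. This gives

$$\mathbb E\big[\chi\|V_t\|_F\big]\le CLt\varepsilon+C\Big(\sum_{a<b}Z_{ab}^2(L+\ell_{ab})^2k_{ab}\Big)^{1/2}+C\|Z\|_F .$$

Since $k_{ab}\le\min\{1+\ell_{ab},L\}$, we have $(L+\ell_{ab})^2k_{ab}/(1+\ell_{ab})^2\le2L^2+2L$. By (A.3), the right side is at most $CLt\varepsilon$. Lemma A.5 now gives

$$\mathbb E\big[\|\partial_tU\|\,\|V_t\|_F\big]\le CL\varepsilon\qquad\text{for }t\ge1 .$$

For every $t>0$, Lemma A.1 and (A.9) bound the same expectation by $C(1+t)\varepsilon$. Inserting both bounds in (A.2) and using (A.9), we get for $t\ge1$

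$$\mathbb E\|\dot U_t\|_F\le\mathbb E\|V_t\|_F+\mathbb E\|\Omega_t\|_F\le Ct\min\{L,t\}\,\varepsilon . \tag{A.10}$$

Lemma A.2 and integration over $\theta$ finish the proof. □

**Lemma A.6.** *For every seed and every $t\ge1$,*

$$\|\Omega_t-\Omega_1\|_F\le3\Big(\int_1^t\|V_s\|_F^2\,ds\Big)^{1/2}.$$

*Proof.* Let $M=\operatorname{diag}(0,(K_\theta)_+)$, so that $0\preceq M\preceq I$. For a fixed unit vector $y$, put $v=U_sy$. By Lemma A.1 and (A.1), $\partial_sv=(I-\Pi)Mv+e$ with $\|e\|\le1/(2s)$. Since $\Pi\,\partial_sv=0$,

$$\partial_s\langle v,Mv\rangle=2\langle\partial_sv,\partial_sv-e\rangle\ge\|\partial_sv\|^2-\|e\|^2 .$$

Thus $\int_1^t\|(\partial_sU)y\|^2ds\le5/4$. The map $y\mapsto(\partial_sU)y$ into $L^2([1,t])$ therefore has norm at most $\sqrt{5/4}$. Apply its adjoint to each column of $V$ and use (A.2). □

*Proof of Proposition 4, upper bound.* By (A.3), (A.5) and Lemma A.4, $\mathbb E\|V_s\|_F^2\le Cs^2\varepsilon^2$ for all $s>0$. Lemma A.1 and Minkowski's inequality in (A.2) give $\mathbb E\|\Omega_1\|_F^2\le C\varepsilon^2$. Lemma A.6 then gives $\mathbb E\|\Omega_t\|_F^2\le Ct^3\varepsilon^2$. Apply Lemma A.2 and integrate over $\theta$. □

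*Proof of Proposition 4, lower bound.* Consider the targets $K(\lambda)=\operatorname{diag}(1,\dots,1,\lambda)$ for $\lambda\le1$. In this proof a dot denotes $\partial_\lambda$. Write $H_0=\binom{A}{g^\top}$, where $A$ has $d-3$ rows, and set

$$W=A^\top A,\qquad \xi(z)=g^\top(W+z)^{-1}g,\qquad z_s=(e^{2s}-1)^{-1},\qquad v_s(\lambda)=w_s(\lambda)/\sigma .$$

Then $S_s=I+W/z_s+v_s(\lambda)^2gg^\top$. Let $F(\lambda)$ be the first $n-1$ rows of $X_t$. The corresponding rows of $H_t$ are $\beta_t(1)F(\lambda)$, and $\beta_t(1)\ge1$. We show that $F$ moves by order $\sqrt t$ inside a window of width $O(1/t)$ around $\lambda=1/2$.

**Step 1: a resolvent estimate.** We follow the usual resolvent proof of the Marchenko–Pastur law. Let $0<z\le1$ and $\bar m=\frac1d\mathbb E\operatorname{tr}(W+z)^{-1}$. For each row $A_i^\top$ of $A$, put $\xi_i=A_i^\top(W-A_iA_i^\top+z)^{-1}A_i$. The Sherman–Morrison formula gives

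$$z\operatorname{tr}(W+z)^{-1}=3+\sum_i\frac1{1+\xi_i}.$$

Removing one row changes the trace by at most $1/z$. The Efron–Stein inequality and the variance formula for Gaussian quadratic forms then show that $\xi(z)$ and every $\xi_i$ are within $C/(z\sqrt d)$ of $\bar m$ in root mean square. Hence $|z\bar m-1/(1+\bar m)|\le C/(z\sqrt d)$.

On $[0,\infty)$, the function $x\mapsto zx-1/(1+x)$ has slope at least $z$. Its zero is $m=\sqrt{1/z+1/4}-1/2$, which is within $1/2$ of $z^{-1/2}$. Thus $\mathbb E(\xi(z)-m)^2\le C/(z^4d)$. Since $d\ge e^{10t}$, for each $z\in[e^{-2t},1]$,

$$\Pr\big(|\xi(z)-z^{-1/2}|>1\big)\le Ce^{-2t},\qquad \mathbb E\,\xi(z)\le Cz^{-1/2}. \tag{A.11}$$

**Step 2: the total displacement.** At $\lambda=1$ the matrices $S_s$ commute, so $Y=S^{-1/2}$. As $\lambda\to-\infty$, the contribution of $g$ to $\partial_sS$ tends to zero in $L^1([0,t])$, so $Y_t$ tends to the solution without $g$. Therefore

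$$F(1)=A(W+gg^\top+z_t)^{-1/2},\qquad F(-\infty)=A(W+z_t)^{-1/2}.$$

Put $R_u=(W+z_t+u^2)^{-1}$. The identity $x^{-1/2}=\frac2\pi\int_0^\infty(x+u^2)^{-1}du$ and Sherman–Morrison give

$$\|F(-\infty)-F(1)\|_F^2=\frac4{\pi^2}\int_0^\infty\!\!\int_0^\infty\frac{(g^\top R_uWR_{u'}g)(g^\top R_uR_{u'}g)}{(1+g^\top R_ug)(1+g^\top R_{u'}g)}\,du\,du' .$$

The integrand is nonnegative, so we may restrict to $\sqrt{z_t}\le u\le1/100$ and $3u\le u'\le4u$. With $z=z_t+u^2$ and $z'=z_t+u'^2$, the two factors in the numerator equal

$$\frac{z'\xi(z')-z\xi(z)}{z'-z}\qquad\text{and}\qquad\frac{\xi(z)-\xi(z')}{z'-z}.$$

Suppose neither $z$ nor $z'$ suffers the deviation in (A.11). Then these factors are at least $c/u$ and $c/u^3$, and the denominator is at most $C/u^2$. The integrand is thus at least $c/u^2$.

For large $t$, the restricted region has mass at least $t/2$ under the measure $u^{-2}du\,du'$. By (A.11) and Markov's inequality, with probability at least $1/2$ the deviating pairs carry at most half of this mass. Hence

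$$\mathbb E\|F(-\infty)-F(1)\|_F\ge c\sqrt t . \tag{A.12}$$

**Step 3: the displacement outside the window.** Only the last weight depends on $\lambda$. The last diagonal entry of $\Pi_s$ is $\rho_s/(1+\rho_s)$, where $\rho_s=v_s(\lambda)^2z_s\xi(z_s)$. Lemma A.2 therefore gives

$$\|V_s\|_F=\partial_\lambda\log v_s(\lambda)\cdot\frac{\sqrt{\rho_s}}{1+\rho_s}.$$

First let $\lambda\in[1/4,1]$ and $\delta=|\lambda-1/2|>0$. For $1\le s\le t$, outside the event in (A.11), we have $\rho_s\asymp e^{2s(\lambda-1/2)}$. Hence $\mathbb E\|V_s\|_F^2\le Cs^2e^{-2s\delta}$. Lemma A.6, with $\mathbb E\|\Omega_1\|_F\le C$ from (A.10), yields

$$\mathbb E\|\dot F(\lambda)\|_F\le Cte^{-t\delta}+C+C\Big(\int_1^ts^2e^{-2s\delta}ds\Big)^{1/2}\le C\delta^{-3/2}.$$

For $\lambda\le1/4$ we use $\|V_s\|_F\le\partial_\lambda v_s(\lambda)\sqrt{z_s\xi(z_s)}$. We have $\mathbb E[z_s\xi(z_s)]\le Ce^{-s}$ for $s\le t$. This follows from (A.11) when $s\ge1$, and from $z\xi(z)\le\|g\|^2$ when $s\le1$. Since $v_s(1/4)\le\sqrt{2s}\,e^{s/4}$,

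$$\int_{-\infty}^{1/4}\mathbb E\|V_s\|_F\,d\lambda\le C\sqrt s\,e^{-s/4}.$$

By (A.2) and $\|\partial_sU\|\le1+1/(2s)$, it follows that $\int_{-\infty}^{1/4}\mathbb E\|\dot F(\lambda)\|_F\,d\lambda\le C$.

**Step 4: conclusion.** Let $\lambda_\pm=1/2\pm b/t$, where $b$ is a constant and $t\ge4b$. Subtracting the bounds of Step 3 from (A.12) gives

$$\mathbb E\|F(\lambda_+)-F(\lambda_-)\|_F\ge c\sqrt t-C-C\sqrt{t/b}.$$

Choose $b$ large and then $t$ large, so that the right side is at least $c\sqrt t/2$. The targets $K(\lambda_\pm)$ have $\varepsilon=2b/t$, and $L\asymp t$. □

## E Proof of the Result in Section 5

*Proof of Proposition 5.* Both targets have the same $r$. Indeed, $r<\tilde r$ would give $\lambda_{r+1}\le0$ and $\tilde\lambda_{r+1}\ge\gamma$, contradicting Weyl's inequality. The case $\tilde r<r$ is symmetric.

Let $B$ and $\tilde B$ be the square roots of the top-$r$ parts of $K$ and $\tilde K$. Compare the entries of $B-\tilde B$ and $K-\tilde K$ between an eigenvector of $K$ and an eigenvector of $\tilde K$.

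- If both are retained, the first entry is the second divided by $\sqrt{\lambda_a}+\tilde\lambda_b^{1/2}\ge2\sqrt\gamma$.
- If exactly one is retained, the two eigenvalues differ by at least $\gamma/2$, while the retained square root is at most one.
- If neither is retained, the first entry is zero.

Since $\gamma\le1$, we conclude that $\|B-\tilde B\|_F\le2\varepsilon/\gamma$.

Let $P$ project onto the top $r$ item coordinates for $K$, and let $t\ge1$. We have $w_*\le(1+1/\sigma)\,w_t((\lambda_{r+1})_+)$. By (A.1), we also have $w_r\ge e^{\gamma t/2}w_t((\lambda_{r+1})_+)$. Lemmas A.5 and A.1 then give

$$\|(I-\Pi_t)P\|\le\zeta e^{-\gamma t/2},\qquad \|P\,\partial_tU\|\le\tfrac32\,\zeta e^{-\gamma t/2}.$$

Thus $PU_t$ converges almost surely.

The other rows of $H_t$ tend to zero. If $r<d$, their eigenvalues are nonpositive, so $\beta_t\to0$ on them. If $r=d$, then $\|PU_t\|_F^2=\operatorname{tr}(P\Pi_t)\to d=\|U_t\|_F^2$. Hence $H_\infty=\lim_tBX_t$ exists, and

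$$\|H_\infty-BX_t\|_F\le\sqrt d\,\min\{2,\ 3\zeta e^{-\gamma t/2}/\gamma\}.$$

By the tail bound of Lemma A.5, the right side has expectation at most $e^{CL}\gamma^{-1/2}e^{-\gamma t/4}$. The same holds for $\tilde K$.

Take $t=C'(L+\log(1/\varepsilon))/\gamma$ with $C'$ large, so that both expectations are at most $\varepsilon$. Since $\|B\|\le1$ and $\|\tilde X_t\|\le1$, integrating (A.10) over $\theta$ gives

$$\mathbb E\|H_\infty-\tilde H_\infty\|_F\le2\varepsilon+\|B-\tilde B\|_F+\mathbb E\|X_t-\tilde X_t\|_F\le\frac{4\varepsilon}{\gamma}+CLt\varepsilon .$$

This is the claimed bound. □
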